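# High Throughput Replaces Ground Truth in Streaming Dawid–Skene Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a stream of unlabeled samples from $K$ classes and $M$ deterministic classifiers, each of which labels one sample per round. The labels are independent given the class, and the confusion matrices are unknown. We show that a high sustainable arrival rate by itself makes such an ensemble learnable.

Suppose that a scheduler who knows the model can sustain rate $\lambda$ with error $\delta$. Given only $K$, $\lambda$ and unlabeled data, we learn an aggregator with error $O(\delta+K/\lambda)$, up to renaming of the classes, in time polynomial in $M$, $K$ and $\lambda$. The same order of error can be sustained at every rate below $\lambda$. Nothing else is assumed about the confusion matrices or class frequencies, and the term $K/\lambda$ is unavoidable.

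Suppose further that $\lambda\ge\Gamma/p_{\min}$, where $\Gamma$ is an absolute constant and $p_{\min}$ is the smallest class frequency, and that the informed scheduler is correct with probability at least $2/3$ on each class. Then the whole model can be learned to any precision in polynomial time. If the average vote also determines the class names, every interior point of the Pareto region is attained without ground truth. The condition on $\lambda$ is optimal up to the value of $\Gamma$. Our polynomial bounds concern learning; computing the routes may take exponential time.

## 1. Introduction

Labeling work is often handed to crowd workers and third party models whose quality is unknown. Their capacity is limited, so each extra label collected for one sample lowers the rate at which samples can be served. Basu et al. (2019) formalized this trade-off in an online version of the model of Dawid & Skene (1979). They characterized the Pareto region of arrival rate and accuracy, and gave a policy that attains its interior while learning the confusion matrices.

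Their learning step assumes that every confusion matrix has positive entries and a dominant diagonal. It also relies on the spectral estimator of Zhang et al. (2014), which needs a rank condition. The assumptions exclude, for instance, a specialist who separates two classes and knows nothing about the others. Yet ensembles of specialists are where adaptive routing is most useful. This leaves a basic question: *for an arbitrary ensemble, how much of the trade-off is lost because ground truth is absent?*

High accuracy alone does not help. A single perfect classifier cannot be told from a random one without ground truth. Even density estimation for classes with disjoint supports includes the problem of learning decision trees (Feldman et al., 2008).

We show that the answer lies in the other coordinate of the Pareto region. At rate $\lambda$, no classifier can see more than a fraction $1/\lambda$ of the samples. An ensemble that is accurate at a high rate must therefore be redundant, and this redundancy is enough for efficient unsupervised learning. The learner need not know the routing that achieves the high rate. It suffices that one exists.

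### 1.1. Our Contribution

1. We bound the cost of having no ground truth for every Dawid–Skene model. If error $\delta$ is sustainable at rate $\lambda$ with known parameters, then error $O(\delta+K/\lambda)$, up to renaming, is sustainable at every smaller rate without them. The aggregator is learned in polynomial time (Theorems 3.3(a) and 3.4(a)).

2. If some routing recognizes each class with probability at least $2/3$ at a rate $\lambda\ge\Gamma/p_{\min}$, we recover the entire model in polynomial time. With an assumption that only fixes the class names, the whole interior of the Pareto region is then attainable (Theorems 3.3(b) and 3.4(b)).

3. We show that the term $K/\lambda$ and the threshold $1/p_{\min}$ are optimal up to constants (Theorem 3.5).

4. We prove that capacity constrains geometry. Any two or more recognized classes of total frequency $m$ have squared Hellinger diameter $\Omega(\lambda m)$, where distances are summed over classifiers (Lemma 3.6). Our algorithm uses only this property. It needs neither a rank condition nor a minimum separation that grows with $K$.

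The results are informative when $\lambda$ is a large multiple of $K$, so they concern large ensembles. The constants and polynomial degrees are large and have not been optimized. Related work is discussed in Section 7.

## 2. System Model

### 2.1. Notation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\mathbb B(v,r)$ for a closed ball, and $|\mu|$ for the total mass of a measure. Products and square roots of arrays are entrywise.

Let $\mathcal S$ be the set of nonnegative $M\times K$ arrays whose rows have unit norm. An array $v\in\mathcal S$ encodes the product distribution $P_v$ on $[K]^M$ with marginals $v_{ia}^2$. Expectation under $P_v$ is written $\mathbb E_v$.

### 2.2. Online Dawid–Skene Model

A model $\Psi$ consists of class frequencies $p_k>0$, for $k\in[K]$ with $K\ge2$, and confusion matrices $C_1,\dots,C_M$. Each sample independently has a hidden class $Y\sim p$ and a label vector $X\in[K]^M$. Given $Y=k$, the vector has law $P_k=\bigotimes_i C_i(k,\cdot)$. Querying classifier $i$ reveals $X_i$.

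The *center* of class $k$ is $u_k=(\sqrt{C_i(k,a)})_{i,a}\in\mathcal S$. We put $p(B)=\sum_{k\in B}p_k$ and $p_{\min}=\min_kp_k$.

An *aggregator* is a map $\phi:[K]^M\to[K]$. Its error is $\min_\sigma\mathbb P[\sigma(\phi(X))\ne Y]$, where $\sigma$ ranges over permutations of $[K]$.

### 2.3. Rules and the Pareto Region

A *rule* is a randomized decision tree that queries distinct classifiers about one sample and outputs $\hat Y\in[K]$. Its error is $\mathbb P[\hat Y\ne Y]$. Its *load* is $\max_i\mathbb P[i\text{ is queried}]$. It *sustains* $\lambda$ if its load is at most $1/\lambda$.

The *confidence* of a leaf is the posterior probability that its output is correct, taken to be $0$ at leaves of probability zero. In a *$\theta$-rule*, every leaf has either all $M$ labels or confidence at least $\theta$. The Pareto region is
$$\Lambda(\Psi)=\{(\lambda,\theta):\lambda>0,\ 0<\theta\le1,\ \text{some $\theta$-rule sustains }\lambda\}.$$
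This is the flow region of Basu et al. (2019, Theorem 3.6). A rule induces a flow through the partial label tuples, and a flow induces the rule that leaves each tuple in proportion to the outgoing flow.

### 2.4. System Dynamics

The system starts empty. The numbers of arrivals per round are i.i.d., with mean $\lambda_{ex}>0$ and upper bound $\lambda_{\max}$. In each round a *policy* matches samples to classifiers, observes the labels, and may release samples with final labels.

**Stability:** A policy is *stable* if the time average of its expected backlog stays bounded.

**Threshold Accuracy:** A policy is *$\theta$-accurate* if, among the first $n$ samples, an expected number $o(n)$ leave partially labeled with confidence below $\theta$. This implies the threshold accuracy of Basu et al. (2019). By their Lemma 3.4, conditioning on the system history gives the same confidence as conditioning on the sample's own labels.

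**Long-run Error:** This is
$$\limsup_{n\to\infty}\tfrac1n\,\mathbb E\min_\sigma|\{j\le n:\sigma(\hat Y_j)\ne Y_j\}|,$$
where samples that are never released count as errors.

## 3. Pareto Region without Ground Truth

### 3.1. Definitions and Main Results

Throughout, $\Gamma$ is a sufficiently large absolute constant and $\lambda\ge1$.

**Definition 3.1.** *A model is $\lambda$-resolvable if $\lambda\ge\Gamma/p_{\min}$ and some rule sustaining $\lambda$ has $\mathbb P[\hat Y=k\mid Y=k]\ge2/3$ for every $k$.*

One point of the Pareto region is enough to guarantee this. Suppose $\lambda\ge\Gamma/p_{\min}$ and $(\lambda,1-p_{\min}/4)\in\Lambda(\Psi)$. The corresponding rule collects all labels with probability at most $1/\lambda$. Its error is thus at most $p_{\min}/4+1/\lambda\le p_{\min}/3$, so the model is $\lambda$-resolvable.

Unlabeled data cannot reveal the names of the classes. The next assumption is used only to fix them, in Theorem 3.4(b).

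**Assumption 3.2.** *For all $k\ne l$, $\sum_iC_i(k,k)>\sum_iC_i(k,l)$.*

**Theorem 3.3 (Learning).** *There is an algorithm that receives $K$, $\lambda$, $\xi\in(0,1)$ and i.i.d. copies of $X$, and achieves the following with probability at least $1-\xi$.*

*(a) If some rule sustains $\lambda$ with error $\delta$, it outputs an aggregator with error $O(\delta+K/\lambda)$. The sample size, the running time and the time to evaluate the aggregator are $\mathrm{poly}(M,K,\lambda,\log(1/\xi))$.*

*(b) If $\Psi$ is $\lambda$-resolvable, then for any given $\eta>0$ it outputs a model that, after a permutation of the classes, satisfies*
$$\sum_k\|\tilde p_k\tilde P_k-p_kP_k\|_1\le\eta .$$
*The sample size and running time are $\mathrm{poly}(M,K,\lambda,1/\eta,\log(1/\xi))$.*

**Theorem 3.4 (Streaming).**

*(a) Let $\lambda_{ex}<\lambda$. There is a policy, depending only on $(M,K,\lambda,\lambda_{ex})$, that is stable and has long-run error $O(\delta+K/\lambda)$ on every model in which some rule sustains $\lambda$ with error $\delta$.*

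*(b) Let $\epsilon>0$. There is a policy, depending only on $(M,K,\lambda,\lambda_{ex},\theta,\epsilon)$, that is stable and $\theta$-accurate on every $\lambda$-resolvable model satisfying Assumption 3.2 and $(1+\epsilon)(\lambda_{ex},\theta)\in\Lambda(\Psi)$.*

In part (b), the operating rate $\lambda_{ex}$ may be smaller or larger than $\lambda$.

**Theorem 3.5 (Lower bound).** *For all $K\ge4$ and $\lambda\ge K/2$, there are two models with the same law of $X$ such that:*

*(i) Both satisfy Assumption 3.2, have $\lambda=1/(2p_{\min})$, and admit an error-free rule sustaining $\lambda$.*

*(ii) Every policy has long-run error at least $K/(16\lambda)$ on one of them.*

*(iii) If $\lambda=K/2$ and $K>160$, no policy is stable at rate $K/4$ and $0.9$-accurate on both.*

### 3.2. Geometry of a High-Throughput Ensemble

Fix a rule that sustains $\lambda$ with error $\delta$. It is used only in the analysis. Put
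$$w=\Gamma/\lambda,\qquad \rho(m)=\sqrt{\lambda m/920}.$$
Let $G$ be the set of classes with $p_k\ge w$ on which the rule is correct with probability at least $2/3$. Then
$$p([K]\setminus G)\le3\delta+Kw.\tag{1}$$
In a $\lambda$-resolvable model we choose the rule so that $G=[K]$.

**Lemma 3.6.** *If $B\subseteq G$ and $|B|\ge2$, then $\{u_k:k\in B\}$ has diameter at least $\rho(p(B))$.*

*Proof.* Let $q_{ik}$ be the probability of querying $i$ given $Y=k$, so that $\sum_kp_kq_{ik}\le1/\lambda$. Let $h_i(k,l)=\sum_a(u_{k,ia}-u_{l,ia})^2$. We first show that distinct $k,l\in G$ satisfy
$$\sum_i\min(q_{ik},q_{il})\,h_i(k,l)\ge\frac1{115}.\tag{2}$$

Let $P_k(t)$ be the probability of reaching node $t$ under class $k$. The leaf distributions under $k$ and $l$ have total variation distance at least $1/3$. Cut each path at the first node where $P_k(t)/P_l(t)\notin[1/2,2]$. At such a node $P_k(t)+P_l(t)\le3|P_k(t)-P_l(t)|$. The leaf distributions of the cut tree therefore have total variation distance at least $1/9$.

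A query to $i$ at $t$ replaces $\sqrt{P_k(t)P_l(t)}$ by terms whose sum is $1-h_i(k,l)/2$ times as large. A random choice leaves the sum unchanged. By Cauchy–Schwarz and telescoping in the cut tree,
$$\frac1{81}\le\sum_{\text{leaves }t}\Big(\sqrt{P_k(t)}-\sqrt{P_l(t)}\Big)^2=\sum_{\text{queries }t}\sqrt{P_k(t)P_l(t)}\;h_{i(t)}(k,l).$$
At each remaining query node, $\sqrt{P_k(t)P_l(t)}\le\sqrt2\min(P_k(t),P_l(t))$. Since $81\sqrt2<115$, this proves (2).

Let $\Delta$ be the squared diameter. If some $k\in B$ has $p_k\ge p(B)/2$, then $q_{ik}\le2/(\lambda p(B))$ for all $i$, and (2) gives $\Delta\ge\lambda p(B)/230$.

Otherwise draw $k,l$ independently from $p$ conditioned on $B$. They differ with probability at least $1/2$. For a fixed $o\in B$,
$$\min(q_{ik},q_{il})h_i(k,l)\le2q_{il}h_i(k,o)+2q_{ik}h_i(l,o).$$
Taking expectations and using independence gives
$$\frac1{230}\le4\sum_i\mathbb E[q_{il}]\,\mathbb E[h_i(k,o)]\le\frac{4\Delta}{\lambda p(B)}.\qquad\square$$

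**Corollary 3.7.** *Given any array $v$, list $G$ as $k_1,k_2,\dots$ by increasing distance of the centers from $v$. Let $s_j=p_{k_1}+\dots+p_{k_j}$. Then*
$$\|u_{k_j}-v\|\ge\rho(s_j)/2\quad(j\ge2),\qquad\sum_{j\ge2}\frac{p_{k_j}}{s_j^2}\le\frac1w.$$

*Proof.* Apply Lemma 3.6 to $\{k_1,\dots,k_j\}$. For the sum, use $p_{k_j}/s_j^2\le1/s_{j-1}-1/s_j$. $\square$

**Remarks on Lemma 3.6:** Take uniform frequencies and $\lambda=\Gamma K$. Two centers may be at constant distance, but a ball of radius $R$ holds only $1+O(R^2/\Gamma)$ of them. The number of centers grows as it would in the plane, whatever the value of $M$. This is why moments of constant order will suffice.

## 4. Scheduling with Learned Rules

We now derive Theorem 3.4, treating the learner of Theorem 3.3 as an oracle. The learner is constructed in Section 5.

### 4.1. Pipelined Batches

> **Algorithm 1** Pipelined Batch Service (parameter $L$)
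>
> Serve consecutive batches of $n=L^2+1$ samples in order of arrival. For each batch:
>
> 1. Choose a rule using the stored exploration vectors.
> 2. *Explore:* send the first sample to all classifiers and store its label vector.
> 3. *Exploit:* split the other samples into $L$ groups of size $L$, and run the rule independently on each sample. In frame $f$, the samples of group $g\le f$ make their $(f-g+1)$-th query, if they have one. A frame lasts until the busiest classifier has finished.

A sample makes at most one query per frame, so every round is a matching.

**Lemma 4.1.** *Let $q<1/\lambda_{ex}$, and let $L$ be large in terms of $M,q,\lambda_{ex}$. Call a batch bad if its rule has load above $q$. If the expected total number of bad batches is finite, then Algorithm 1 is stable.*

*Proof.* Condition on a rule of load at most $q$. The number of requests to one classifier in one frame is a sum of independent indicators, with mean at most $Lq$ and variance at most $L$. The expected frame length is thus at most $Lq+\sqrt{ML}$. For large $L$ there is a $\gamma$ such that the expected service time of the batch is at most
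$$M+(L+M)(Lq+\sqrt{ML})<\gamma<n/\lambda_{ex}.$$
Every batch $j$, bad or not, has service time $S_j\le Mn$.

Let $a_j$ be the time at which the last sample of batch $j$ arrives. The batch then waits for
$$W_j=\max_{0\le h<j}\big(S_{j-h}+\dots+S_{j-1}-(a_j-a_{j-h})\big).$$
Replace the service times of bad batches by zero. This lowers $W_j$ by at most $Mn$ times the number of bad batches. After the replacement, the $h$-th term is positive only if the service times sum to more than $\gamma h$ or $a_j-a_{j-h}<\gamma h$.

By the Azuma–Hoeffding inequality, both events have probability exponentially small in $h$, uniformly in $j$. The term is at most $Mnh$, so $\sup_j\mathbb EW_j<\infty$. The backlog summed over $T$ rounds is at most $nT+n\sum_{j\le\lambda_{\max}T}(W_j+S_j)$, whose expectation grows at most linearly in $T$. $\square$

### 4.2. Analysis of Algorithm 1

**Proof of Theorem 3.4(a).** Use a rule that makes no queries until enough exploration vectors are stored. Then compute $\phi$ by Theorem 3.3(a) with $\xi=1/(2\lambda)$, and keep it fixed. Its error $e$ satisfies $\mathbb Ee=O(\delta+K/\lambda)$. Later exploration samples are labeled by $\phi$.

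For batch $j$ put $\eta_j=j^{-1/3}$. Under the empirical law of the stored vectors, choose the rule that agrees most often with $\phi$ among those of load at most $1/\lambda+\eta_j$. This is a finite linear program.

Outside events of summable probability, the empirical law is within $\eta_j$ of the law of $X$ in total variation. The chosen rule then has true load at most $1/\lambda+2\eta_j$, so Lemma 4.1 gives stability. The informed rule, suitably renamed, is feasible and disagrees with $\phi$ with probability at most $\delta+e$. Under the best renaming for $\phi$, the chosen rule therefore has error at most $\delta+2e+2\eta_j$. Averaging over batches finishes the proof. $\square$

**Proof of Theorem 3.4(b).** For batch $j$, apply Theorem 3.3(b) with $\xi=(j+1)^{-2}$ and a precision $\eta_j\to0$ that the stored sample size permits. Finitely many initial batches are served arbitrarily. Give estimated class $k$ the name $\arg\max_l\sum_i\tilde C_i(k,l)$, or name the classes arbitrarily if this is not a bijection. By Assumption 3.2, the names are correct for all large $j$ whenever the learner succeeds.

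Let $\theta'=(1+\epsilon/2)\theta$. Under the estimate $\tilde\Psi$, choose a $\theta'$-rule of minimum load.

We use the following observation. Let $P,P'$ be laws of $(Y,X)$ at $\ell_1$ distance at most $\eta$, and let $a\le1$. Let $E$ be a set of leaves of a rule with confidence at least $a+\gamma$ under $P$ and below $a$ under $P'$. Then
$$(a+\gamma)P(E)\le P(E,\hat Y=Y)\le aP'(E)+\eta\le aP(E)+2\eta.$$
Hence $P(E)\le2\eta/\gamma$ and $P'(E)\le2\eta/\gamma+\eta$.

Suppose the learner succeeds. Take a $(1+\epsilon)\theta$-rule that sustains $(1+\epsilon)\lambda_{ex}$ under $\Psi$. Make it collect all labels at the leaves whose confidence under $\tilde\Psi$ is below $\theta'$. By the observation, this raises its load by $o(1)$. The chosen rule thus has true load at most $1/((1+\epsilon)\lambda_{ex})+o(1)$, and Lemma 4.1 gives stability.

Now apply the observation with the two models exchanged. The chosen rule stops early with true confidence below $\theta$ with probability $o(1)$. The policy is therefore $\theta$-accurate. $\square$

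**Time Complexity:** The linear programs that choose the rules have exponential size. They can be solved over the $(K+1)^M$ partial label tuples.

## 5. Learning from Exploration Samples

We prove Theorem 3.3. We may assume $w\le1$, since otherwise (a) is trivial and (b) is vacuous. Until we substitute $w=\Gamma/\lambda$ in a final bound, the constants in $O(\cdot)$ do not depend on $\Gamma$.

As is customary, convex programs are treated as solved exactly. The certificates below have polynomially bounded coefficients and the rounding has slack, so a polynomial number of bits of precision suffices.

### 5.1. A Semidefinite Program for the Centers

**Lemma 5.1.** *With sample size and time $\mathrm{poly}(M,K,\lambda,\log(1/\xi))$, one can compute a finitely supported measure $\mu$ on $\mathcal S$ such that, with probability at least $1-\xi/2$, there exist:*

- *a number $b\le p([K]\setminus G)+w$, which is zero if $G=[K]$;*
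- *numbers $\hat p_k\in[0.99p_k,1.01p_k]$ with $\sum_{k\in G}\hat p_k=1-b$;*
- *a decomposition $\mu=\mu_{out}+\sum_{k,l\in G}\mu_{kl}$ into nonnegative measures with $\mu_{kl}=\mu_{lk}$,*

*which satisfy, for all $k,l\in G$,*
$$\sum_{l'\in G}|\mu_{kl'}|\le\hat p_k,\qquad|\mu_{out}|\le2b,\qquad1-b\le|\mu|\le1,\tag{3}$$
$$\int\|v-u_k\|^8\,d\mu_{kl}(v)=O(p_kp_l/w).\tag{4}$$

The proof follows the sum-of-squares approach of Hopkins & Li (2018). We give the unknown probabilities a finite range. Every function of one such variable then has degree one, including the rational functions needed for Hellinger distance.

*Proof.* **The Program:** Draw $x_1,\dots,x_n$, and put $n_0=\lfloor wn/2\rfloor$ and $N=2MK$. Variables $y_j\in\{0,1\}$ select samples. Variables $z_{ia}\in\{0,1/N,\dots,1\}$ describe a product distribution. For $T\subseteq[M]$ with $|T|\le8$ and $a\in[K]^T$, let
$$e_{T,a}=\frac1{n_0}\sum_jy_j\prod_{i\in T}\big(\mathbf 1[x_{ji}=a_i]-z_{ia_i}\big).$$
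The constraints are
$$\sum_az_{ia}=1,\qquad(2/N)^{|T|}\pm e_{T,a}\ge0.\tag{5}$$
In particular, $e_\emptyset=\sum_jy_j/n_0\le1$.

A function has *degree* at most $d$ if it is a sum of functions of at most $d$ variables each. Fix a large absolute constant $d_0$. A *pseudo-expectation* $\tilde{\mathbb E}$ is a linear functional on functions of degree at most $d_0$, with $\tilde{\mathbb E}1=1$. It must vanish on multiples of the equalities in (5), and be nonnegative on squares and on squares times one inequality in (5). These conditions apply whenever the degrees of the factors sum to at most $d_0$.

We maximize $\tilde{\mathbb E}[e_\emptyset^2]$ subject to $\tilde{\mathbb E}y_j\le n_0/n$ for all $j$. This is a semidefinite program of polynomial size.

Let $\omega_{jj'}=\tilde{\mathbb E}[y_jy_{j'}]/n_0^2\ge0$. When this is positive, let $v_{jj'}=v_{j'j}$ be a point of $\mathcal S$ nearest to $\tilde{\mathbb E}[y_jy_{j'}\sqrt z]/\tilde{\mathbb E}[y_jy_{j'}]$. The measure $\mu$ puts mass $\omega_{jj'}$ at $v_{jj'}$ for each ordered pair.

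Let $I_k$ index the samples of class $k$, let $\hat p_k=|I_k|/n$, and let $b$ be the fraction of samples from outside $G$. The pairs in $I_k\times I_l$ form $\mu_{kl}$, and the remaining pairs form $\mu_{out}$. The stated bounds on $\hat p_k$ and $b$ follow from Hoeffding's inequality.

**Proof of (3):** For $k\in G$, order $I_k$ cyclically and call $n_0$ consecutive members a *window*. Round each $C_i(k,\cdot)$ to a distribution on the grid, with entrywise error at most $1/N$.

Let $y$ indicate a window and let $z$ be this rounding. Then $|\mathbb Ee_{T,a}|\le N^{-|T|}$. For polynomially large $n$, Hoeffding's inequality and a union bound show that, with the required probability, all these quantities are within $N^{-8}$ of their means. Every window then satisfies (5). In the same way, for $1\le|T|\le8$,
$$\Big|\frac1{|I_k|}\sum_{j\in I_k}\prod_{i\in T}\big(\mathbf 1[x_{ji}=a_i]-C_i(k,a_i)\big)\Big|\le N^{-8}.\tag{6}$$

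Pick a uniform sample and select the window that starts at it, or select nothing if its class is outside $G$. Expectation over this choice is feasible and has value $1-b$. Thus $|\mu|=\tilde{\mathbb E}[e_\emptyset^2]\ge1-b$. Also
$$\sum_{j'}\omega_{jj'}=\tilde{\mathbb E}[y_je_\emptyset]/n_0\le\tilde{\mathbb E}[y_j]/n_0\le1/n.$$
With the symmetry of $\omega$, this gives the rest of (3).

**Certificates:** Write $f\preceq g$ if $g-f$ is a sum of terms of bounded degree of the kinds listed in the definition of $\tilde{\mathbb E}$. Write $|f|\preceq g$ if $\pm f\preceq g$. We use three facts.

- A nonnegative function of boundedly many variables is a square.
- Nonnegative univariate polynomials and nonnegative bivariate forms are sums of squares.
- If $|f|\preceq g$ and $|f'|\preceq g'$, and at most one of these bounds uses the inequalities in (5), then $|ff'|\preceq gg'$. Indeed, $2(gg'\pm ff')=(g+f)(g'\pm f')+(g-f)(g'\mp f')$.

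**An Eighth Moment Bound:** Fix $k\in G$ and abbreviate $P_{ia}=C_i(k,a)$. With $0/0=0$, define
$$f_{ia}=\frac{z_{ia}-P_{ia}}{z_{ia}+P_{ia}},\qquad D_i=\sum_a(z_{ia}+P_{ia})f_{ia}^2,\qquad D=\sum_iD_i.$$
All three have degree one. Let $g_{ia}=f_{ia}-\sum_cz_{ic}f_{ic}$, and put
$$U(x)=\sum_ig_{ix_i},\qquad V(x)=\sum_i\Big(f_{ix_i}-\sum_cP_{ic}f_{ic}\Big).$$
Then $V(x)-U(x)=D$ for every $x$.

Modulo the equalities in (5),
$$2\pm g_{ia}=\sum_cz_{ic}\big(2\pm(f_{ia}-f_{ic})\big),\qquad\sum_az_{ia}g_{ia}=0,$$
$$\sum_az_{ia}g_{ia}^2=\sum_az_{ia}f_{ia}^2-\Big(\sum_az_{ia}f_{ia}\Big)^2.$$
So, without using the inequalities in (5), for $1\le r\le8$ we have
$$|g_{ia}^r|\preceq2^r,\qquad\Big|\sum_az_{ia}g_{ia}^r\Big|\preceq2^rD_i\mathbf 1[r\ge2].$$

Take $S\subseteq[M]$ and exponents $r_i\ge1$, for $i\in S$, that sum to $8$. In the product below substitute
$$g_{ix_i}^r=\sum_az_{ia}g_{ia}^r+\sum_ag_{ia}^r\big(\mathbf 1[x_i=a]-z_{ia}\big)$$
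and expand. Each resulting term contains exactly one factor $e_{T,a}$. Since $2K/N=1/M$, we obtain
$$\Big|\frac1{n_0}\sum_jy_j\prod_{i\in S}g_{ix_{ji}}^{r_i}\Big|\preceq2^8\prod_{i\in S}\Big(D_i\mathbf 1[r_i\ge2]+\frac1M\Big).$$

Now expand $U^8$, and partition its eight factors according to which share a classifier. Sum the last bound over the choice of classifiers, dropping the requirement that they be distinct. A singleton block contributes $1$, and any other block contributes $D+1$. There are at most four blocks of the second kind. Hence
$$\frac1{n_0}\sum_jy_jU(x_j)^8\preceq O(1)(D^4+1).$$
The same calculation, centered at $P$ and using (6) in place of (5), gives
$$\frac1{|I_k|}\sum_{j\in I_k}V(x_j)^8\preceq O(1)(D^4+1).$$

Let $\alpha_k=\sum_{j\in I_k}y_j/n_0$. We have $(V-U)^8\preceq2^7(U^8+V^8)$ and $|I_k|/n_0\le3p_k/w$. Therefore
$$\alpha_kD^8\preceq H(D^4+1)\tag{7}$$
for a number $H$ with $1\le H=O(p_k/w)$.

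**Proof of (4):** Let $Z=\tilde{\mathbb E}[\alpha_k\alpha_lD^4]$. Each $\alpha$ is a sum of squares, and $\alpha_k\preceq1$. Using $\alpha_l(\alpha_kD^4-H)^2\succeq0$, and then (7) multiplied by $\alpha_k\alpha_l$, we get
$$2HZ\le\tilde{\mathbb E}[\alpha_l\alpha_k^2D^8]+H^2\tilde{\mathbb E}\alpha_l\le HZ+(H+H^2)\tilde{\mathbb E}\alpha_l.$$
Since $\tilde{\mathbb E}\alpha_l\le\hat p_l$, it follows that $Z\le2H\hat p_l$.

Comparing term by term gives $\|\sqrt z-u_k\|^2\preceq D$. The functional $\tilde{\mathbb E}[y_jy_{j'}\,\cdot\,]/\tilde{\mathbb E}[y_jy_{j'}]$ is nonnegative on squares, so it obeys Cauchy–Schwarz. Moving to a nearest point of $\mathcal S$ at most doubles the distance to $u_k$. Consequently
$$\omega_{jj'}\|v_{jj'}-u_k\|^8\le2^8\,\tilde{\mathbb E}[y_jy_{j'}D^4]/n_0^2.$$
Summing over $I_k\times I_l$ bounds the integral in (4) by $2^8Z$. $\square$

### 5.2. Selecting the Centers

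Let $r(m)=\rho(m)/100$. The frequencies are unknown, so we search over them together with the centers.

> **Algorithm 2** Center Selection
>
> 1. Call $(v,m)$ a *candidate* if $v\in\operatorname{supp}\mu$, $m\in\{w/4,w/2,w,2w,\dots\}$ and $\mu(\mathbb B(v,r(m)))\ge m$.
> 2. Scan the candidates by decreasing $m$. Accept $(v,m)$ unless an accepted $(v',m')$ has $\|v-v'\|\le30r(m')$.

The accepted pairs $(v_c,m_c)$, $c\in[J]$, satisfy
$$\|v_c-v_{c'}\|>30\,r(\max(m_c,m_{c'}))\qquad(c\ne c').\tag{8}$$
In particular their balls are disjoint, and $J\le4/w$.

**Lemma 5.2.** *On the event of Lemma 5.1, there are a set $G'\subseteq G$ and an injection $c:G'\to[J]$ such that*
$$p(G\setminus G')=O(b),\qquad J\le|G'|+O(b/w),$$
*and every $k\in G'$ satisfies $m_{c(k)}\ge p_k/4$ and $\|u_k-v_{c(k)}\|\le2r(m_{c(k)})$.*

*Proof.* We have $\rho(m)^8=(\Gamma m/(920w))^4$. For large $\Gamma$, (4) and Markov's inequality give, for all $m>0$,
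$$\mu_{kl}\{v:\|v-u_k\|\ge r(m)/10\}\le\frac{p_kp_lw^3}{1000\,m^4}.\tag{9}$$
We draw three consequences.

*(A) The mass of $\mu_{kk}$ outside $\mathbb B(u_k,r(p_k)/10)$ is at most $w/1000$.* This is (9) with $m=p_k$.

*(B) $\sum_{l\ne k}|\mu_{kl}|\le w/500$.* Apply Corollary 3.7 at $u_k$. For $j\ge2$, every point is at distance at least $\rho(s_j)/4$ from $u_k$ or from $u_{k_j}$. By (9) and symmetry, $|\mu_{kk_j}|\le p_{k_j}w^2/(500s_j^2)$. Now sum over $j$.

*(C) Let $(v,m)$ be a candidate and $k_1$ the class of $G$ nearest to $v$. The measures $\mu_{kl}$ with $(k,l)\ne(k_1,k_1)$ give total mass at most $m/4$ to $\mathbb B(v,r(m))$.*

To see this, apply Corollary 3.7 at $v$, and charge each pair of classes to its larger index $j\ge2$. If $\|u_{k_j}-v\|\le2r(m)$, then $s_j\le m/625$. By (3), all pairs charged to such indices have total mass at most $m/600$. For any other $j$, the ball is at distance at least $\rho(s_j)/4$ from $u_{k_j}$. By (9), those pairs contribute at most
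$$\sum_{j\ge2}\frac{2p_{k_j}s_jw^3}{1000\,s_j^4}\le\frac w{500}\le\frac m{125}.$$
This proves (C).

Call a candidate *spurious* if $\mu_{out}$ gives its ball mass at least $m/4$. By (3) and disjointness, the values $m$ of the accepted spurious candidates sum to at most $8b$.

For any other candidate, (C) shows that $\mu_{kk}$ gives its ball mass at least $m/2$, where $k=k_1$. We say that the candidate *belongs* to $k$. By (3) and (A),
$$m\le2.02p_k,\qquad\|v-u_k\|\le r(m)+r(p_k)/10.\tag{10}$$

Call $k\in G$ *intact* if $\sum_l|\mu_{kl}|\ge0.9p_k$. By (3), the nonnegative deficits $\hat p_k-\sum_l|\mu_{kl}|$ sum to at most $2b$. The classes of $G$ that are not intact thus have total frequency $O(b)$.

For intact $k$, (A) and (B) give $\mu(\mathbb B(u_k,r(p_k)/10))\ge p_k/2$. Any support point in this ball is then a candidate with some $m\in(p_k/4,p_k/2]$. It is either accepted or blocked. In both cases we can assign to $k$ an accepted $(v',m')$ with
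$$m'\ge p_k/4,\qquad\|v'-u_k\|\le31r(m').$$

This pair cannot belong to a class $l\ne k$. Otherwise (10) gives
$$\|u_k-u_l\|\le32r(m')+r(p_l)/10<\rho(p_l),$$
contrary to Lemma 3.6.

Suppose the pair is spurious. The centers of all classes assigned to it have diameter at most $62r(m')<\rho(m')$. Their total frequency is at most $4m'$, directly if there is one class and by Lemma 3.6 if there are several. So the classes assigned to spurious pairs have total frequency at most $32b$.

Let $G'$ consist of the remaining intact classes. Each $k\in G'$ is assigned a pair $c(k)$ that belongs to it, and (10) gives the distance bound. By (8) and (10), no second accepted pair belongs to $k$.

It remains to count the other accepted pairs. At most $32b/w$ are spurious. Each one belonging to a class $k\notin G'$ contains $\mu_{kk}$-mass at least $w/8$, so there are $O(b/w)$ of these as well. $\square$

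### 5.3. Aggregating Labels

For $v,v'\in\mathcal S$, let $F_{v,v'}(x)=\sum_if_{ix_i}$, where now $f=(v^2-v'^2)/(v^2+v'^2)$. This is the statistic of Suresh (2021), applied to independent but non-identical coordinates.

**Lemma 5.3.** *Let $d=\|v-v'\|$. If $u\in\mathcal S$ and $\|u-v\|\le d/10$, then $P_u[F_{v,v'}\le0]\le e^{-d^2/125}$.*

*Proof.* The sum $t=\sum_{i,a}(v_{ia}^2+v_{ia}'^2)f_{ia}^2$ lies in $[d^2,2d^2]$. We have $\mathbb E_vF=t/2$ and $\|vf\|\le\sqrt2d$. Since $u^2-v^2=2v(u-v)+(u-v)^2$ and $|f_{ia}|\le1$,
$$\mathbb E_uF\ge\Big(\frac12-\frac{2\sqrt2}{10}-\frac1{100}\Big)d^2\ge\frac{d^2}5,\qquad\operatorname{Var}_uF\le\|uf\|^2\le2.3d^2.$$
Bernstein's inequality finishes the proof. $\square$

Define the regions
$$R_c=\{x:F_{v_c,v_{c'}}(x)>0\text{ for all }c'\ne c\}.$$
They are disjoint because $F_{v,v'}=-F_{v',v}$.

**Proof of Theorem 3.3(a).** Fix $c\in[J]$ and apply Corollary 3.7 at $v_c$. Let $k_j\in G'$ have $c(k_j)\ne c$, and put $d=\|v_c-v_{c(k_j)}\|$. By (8) and Lemma 5.2, $\|u_{k_j}-v_{c(k_j)}\|\le d/15$. Moreover,
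$$d\ge\rho(s_j)/10.\tag{11}$$
For $j\ge2$ this follows from Corollary 3.7 and the triangle inequality. For $j=1$ it follows from $d>30r(p_{k_1}/4)$.

By Lemma 5.3, the probability that a sample has class in $G'$ and that its own center fails the test against $v_c$ is at most
$$\sum_jp_{k_j}e^{-\rho(s_j)^2/12500}\le\int_0^\infty e^{-\rho(m)^2/12500}\,dm\le w.$$
Summing over $c$, the event $\{Y\in G',\ X\in R_{c(Y)}\}$ fails with probability at most
$$e:=p([K]\setminus G')+Jw=O(\delta+Kw),$$
by (1) and Lemmas 5.1 and 5.2.

If $J>K$, estimate each $\mathbb P[X\in R_c]$ to within $w/J$ from fresh samples, and keep the $K$ regions with the largest estimates. Otherwise keep all regions. The kept regions have total probability at least $1-e-2w$. Give them distinct names in $[K]$, and label all other vectors arbitrarily. The error is at most $2e+2w=O(\delta+K/\lambda)$. $\square$

**Remark:** The proof uses nothing about the label distribution of samples from outside $G$. If each sample is replaced, with probability $\beta$, by a draw from an arbitrary distribution with dependent labels, Theorem 3.3(a) holds with error $O(\delta+\beta+K/\lambda)$. Here load and error refer to the contaminated stream.

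### 5.4. Recovering the Model

Now let $G=[K]$, so that $b=0$. Lemma 5.2 gives exactly one accepted pair per class, and we index the pairs by classes. Put $\varrho_k=2r(m_k)$ and $d_{kl}=\|v_k-v_l\|$. For large $\Gamma$ we have $\varrho_k\ge4$. Hence
$$\|u_k-v_k\|\le\varrho_k,\qquad\varrho_k+2\le d_{kl}/10\quad(l\ne k).$$
By (11) and $s_j\ge jw$, the quantity
$$\zeta=\max_k\sum_{l\ne k}d_{kl}^4\,e^{-d_{kl}^2/500}\tag{12}$$
tends to zero as $\Gamma\to\infty$, uniformly over the models.

Each region may contain a constant fraction of samples from other classes, so its label frequencies are biased. We remove the bias iteratively, in the spirit of Regev & Vijayaraghavan (2017).

**Parameters:** We work in the space of $M\times K$ arrays $\nu$ whose rows have a common sum $\pi$. An array $\nu=\pi u^2$ with $\pi\ge0$ and $u\in\mathcal S$ encodes the measure $[\nu]=\pi P_u$. The true parameter $\nu_k^*=p_ku_k^2$ lies in
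$$\mathcal C_k=\{\pi u^2:0\le\pi\le1,\ u\in\mathcal S,\ \|u-v_k\|\le\varrho_k\}.$$
This set is convex, because the last condition reads $\sum_{i,a}v_{k,ia}\sqrt{\pi\nu_{ia}}\ge(M-\varrho_k^2/2)\pi$.

**Norms:** For an additive function $g(x)=\sum_ig_i(x_i)$, put $\langle\nu,g\rangle=\sum_{i,a}\nu_{ia}g_i(a)$. Define
$$|g|_u=\max\Big\{|\mathbb E_ug|,\ \sqrt{\operatorname{Var}_ug},\ \max_{i,a,a'}|g_i(a)-g_i(a')|\Big\},\qquad\|\nu\|_k=\sup_{|g|_{v_k}\le1}\langle\nu,g\rangle.$$
Testing against indicators gives $\|\nu\|_k\ge\max_{i,a}|\nu_{ia}|$. Centering each $g_i$ gives $\|\nu\|_k\le2\sum_{i,a}|\nu_{ia}|$. We also have
$$|g|_{u'}\le(1+\|u-u'\|)^2|g|_u,\qquad\mathbb E_ug^4=O(|g|_u^4).\tag{13}$$
To check (13), let $|g|_u=1$ and $d=\|u-u'\|$. The centered array $\bar g$ has entries in $[-1,1]$, and $\|u\bar g\|\le1$. So the mean moves by at most $2d+d^2$, and the new standard deviation is at most $\|u'\bar g\|\le1+d$. By independence, the fourth central moment under $P_u$ is at most $4$.

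**Lemma 5.4.** *For $h:[K]^M\to\mathbb R$, let $N_l(h)$ be the supremum of $(\mathbb E_uh^2)^{1/2}$ over $u\in\mathcal S$ with $\|u-v_l\|\le\varrho_l+2$. For all $\nu,\nu'\in\mathcal C_l$,*
$$\Big|\int h\,d[\nu]-\int h\,d[\nu']\Big|\le2(1+\varrho_l)^2N_l(h)\,\|\nu-\nu'\|_l.$$

*Proof.* For $\pi>0$ we have $\int h\,d[\nu]=\pi^{1-M}\sum_xh(x)\prod_i\nu_{ix_i}$. Differentiate along the segment from $\nu'$ to $\nu$. At an interior point $\pi u^2$, the derivative is $\langle\nu-\nu',g\rangle$, where
$$g(x)=\mathbb E_uh+\sum_i\big(h_i(x_i)-\mathbb E_uh\big)$$
and $h_i(a)$ is the mean of $h$ under $P_u$ with coordinate $i$ fixed to $a$.

Fixing a coordinate moves $u$ by at most $\sqrt2$, so $|h_i(a)|\le N_l(h)$. The function $g$ is the orthogonal projection of $h$ onto the additive functions in $L^2(P_u)$. Its mean and standard deviation are therefore at most $N_l(h)$ in absolute value. Thus $|g|_u\le2N_l(h)$. Apply (13) and integrate. $\square$

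**Proof of Theorem 3.3(b).** For $\boldsymbol\nu\in\prod_k\mathcal C_k$, define the arrays
$$T_k(\boldsymbol\nu)_{ia}=\sum_l[\nu_l]\{x\in R_k:x_i=a\}.$$
If $|g|_{v_k}\le1$, then
$$\langle T_k(\boldsymbol\nu)-\nu_k,g\rangle=\sum_{l\ne k}\int g\mathbf 1_{R_k}\,d[\nu_l]-\int g\mathbf 1_{R_k^c}\,d[\nu_k].$$
Cauchy–Schwarz, (13) and Lemma 5.3 give, for $l\ne k$,
$$N_l(g\mathbf 1_{R_k})=O\big(d_{kl}^2e^{-d_{kl}^2/500}\big),\qquad N_k(g\mathbf 1_{R_k^c})=O\Big(\sum_{l'\ne k}d_{kl'}^2e^{-d_{kl'}^2/500}\Big).$$
By Lemma 5.4, the map $\boldsymbol\nu\mapsto(T_k(\boldsymbol\nu)-\nu_k)_k$ is $O(\zeta)$-Lipschitz in the norm $\max_k\|\cdot\|_k$. By (12), we may take $\Gamma$ so large that the Lipschitz constant is at most $1/4$.

Start from $\boldsymbol\nu=0$. In each step, replace every $\nu_k$ by a point of $\mathcal C_k$ nearest in $\|\cdot\|_k$ to
$$\nu_k-T_k(\boldsymbol\nu)+T_k(\boldsymbol\nu^*).$$
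The entry $T_k(\boldsymbol\nu^*)_{ia}=\mathbb P[X\in R_k,X_i=a]$ is estimated from fresh unlabeled data. The array $T_k(\boldsymbol\nu)$ is estimated by simulation. The projection is a convex program. Each operation can be done to accuracy $\gamma$ in $\|\cdot\|_k$ in time polynomial in $M,K,1/\gamma$ and $\log(1/\xi)$, with total failure probability at most $\xi/2$.

Let $E=\max_k\|\nu_k-\nu_k^*\|_k$, which is initially at most $2M$. Before the projection, the error is at most $E/4+2\gamma$. Projection at most doubles it, so the new error is at most $E/2+O(\gamma)$. After $O(\log(M/\gamma))$ steps, $E=O(\gamma)$.

Finally, apply Lemma 5.4 to functions with $|h|\le1$. Since $\varrho_k\le d_{kl}\le\sqrt{2M}$, this gives $\|[\nu_k]-p_kP_k\|_1=O(M\gamma)$. Choose $\gamma$ to be a small multiple of $\eta/(KM)$. $\square$

## 6. Lower Bounds

**Proof of Theorem 3.5.** Form $J=\lfloor(K-1)/2\rfloor\ge K/4$ disjoint pairs of classes. Each paired class has frequency $1/(2\lambda)$. The other classes share the remaining mass equally, and each gets at least $1/(2\lambda)$.

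There are $\lceil\lambda\rceil$ *generalists*. On an unpaired class they report the truth. On a paired class they report a uniform member of the pair.

Each pair $\{k,k'\}$ also has one *specialist*, which reports a uniform element of $[K]$ on classes outside the pair. Fix two further labels $a,a'$ for this pair. In the first model, the specialist is uniform on $\{k,a\}$ under class $k$ and on $\{k',a'\}$ under class $k'$. In the second model, $a$ and $a'$ are exchanged.

The two models have the same law of $X$ and satisfy Assumption 3.2. Asking a random generalist, and then the relevant specialist if there is one, makes no error and has load $1/\lambda$. This proves (i).

In each model the class is a function of $X$. Call these functions $Y^1$ and $Y^2$. Given that $Y^1$ is a particular paired class, $Y^2$ is uniform on its pair. Hence $\mathbb P[\sigma(Y^1)\ne Y^2]\ge J/(2\lambda)$ for every permutation $\sigma$. A policy produces the same outputs in both models. By the triangle inequality and the law of large numbers, its two long-run errors sum to at least $J/(2\lambda)$. This proves (ii).

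For (iii), fix $\gamma>0$. A stable policy has bounded expected backlog at some round between $n/\lambda_{ex}$ and $(1+\gamma)n/\lambda_{ex}$. By that round, all but an expected $o(n)$ of the first $n$ samples have left. Since $\gamma$ is arbitrary, at most a fraction $1/\lambda_{ex}+o(1)$ of them are completely labeled. A stable $0.9$-accurate policy at rate $K/4$ thus has long-run error at most $0.1+4/K<1/8$. By (ii), this cannot hold in both models. $\square$

**Remarks on the Term in $\delta$:** A rule chosen from the law of $X$ cannot always achieve error $\delta+o(1)$, even as $\lambda/K\to\infty$. Give each sample a group in $\{1,2\}$ and a bit, independent and uniform. For even $\lambda$, let $\lambda$ classifiers report the group and $\lambda/2$ report the bit.

In model $g$, the bit determines the class within group $g$. In the other group, each bit value is shared by two equally likely classes. Thus $K=6$, and spending all bit queries on group $g$ gives error $3/8$.

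Any rule sustaining $\lambda$ sees the bit on fractions $x_1,x_2$ of the two groups, with $x_1+x_2\le1$. Under any renamings, its accuracies in the two models sum to at most $\frac34+\frac38(x_1+x_2)\le\frac98$. Its error is therefore at least $7/16$ in one of them.

## 7. Related Work

The streaming model and its Pareto region are due to Basu et al. (2019). Their result covers small ensembles with well behaved confusion matrices, which ours does not. Ours covers arbitrary matrices once the sustainable rate is high. Massoulié & Xu (2016) and Shah et al. (2017) study expert systems with limited capacity and known statistics. Maximizing throughput by minimizing the largest load also appears in pipelined testing (Condon et al., 2009), and the load of a rule is the revealment of Schramm & Steif (2010). We know of no earlier use of this quantity as a condition for unsupervised learning.

Spectral estimators for the Dawid–Skene model and for mixtures of product distributions need rank conditions and depend on condition numbers (Zhang et al., 2014; Jain & Oh, 2014). For general binary product mixtures, the density estimators of Feldman et al. (2008) and Chen & Moitra (2019) have an exponent polynomial in $K$. The latter paper also proves a superpolynomial statistical query lower bound. Gordon et al. (2024) identify the parameters in time exponential in $K$ when $2K-1$ coordinates each separate all classes. The slope and spreading conditions of Dasgupta et al. (2005) and Chaudhuri & Rao (2008) are earlier forms of redundancy, used together with a separation that grows with $K$.

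The closest techniques come from sum-of-squares clustering (Hopkins & Li, 2018; Kothari & Steinhardt, 2017; Steurer & Tiegel, 2021). These methods run in polynomial time when all means are at Euclidean distance $K^\gamma$ for a fixed $\gamma>0$. We take from them the use of sample selection variables and moment certificates. Here the certificates work in Hellinger distance, and the growth bound of Lemma 3.6 replaces a large minimum separation. Algorithm 2 is a Vitali-type covering procedure. The correction of region statistics in Section 5.4 adapts an idea that Regev & Vijayaraghavan (2017) developed for spherical Gaussians.
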